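\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\Cay}{Cay}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The maximal VC-dimension of subsets of finite groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The translates of a subset of a group of order $N$ have VC-dimension at most $\lfloor\log_2N\rfloor$. We prove that this bound is attained in all but finitely many finite groups. In particular, every sufficiently large finite $2$-group carries an analogue of a binary de Bruijn sequence. The proof uses a decomposition of de Bruijn graphs, the classification of finite simple groups, and linear forms in logarithms.
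\end{abstract}

\maketitle

\section{Introduction}

\subsection{Extremal subsets}
This paper determines the largest VC-dimension of a subset of any sufficiently large finite group. We begin with the definitions.

Let $G$ be a group of order $N$ and let $A\subseteq G$. A set $U\subseteq G$ is \emph{shattered} by the translates of $A$ if each of its subsets has the form $tA\cap U$ with $t\in G$. The \emph{VC-dimension} $\VCdim(A)$ is the largest size of such a set $U$. As there are at most $N$ translates,
\begin{equation}\label{eq:count}
\VCdim(A)\leqs\lfloor\log_2N\rfloor .
\end{equation}

Rodgers and Sahay \cite{RS} studied the case in which each element is put in $A$ independently with a fixed probability $0<\delta\leqs1/2$. They proved that, with probability tending to $1$,
\begin{equation}\label{eq:RS}
\VCdim(A)=\log_{1/\delta}N+O(\log\log N),
\end{equation}
uniformly in $G$. Taking $\delta=1/2$ shows that every group comes within $O(\log\log N)$ of \eqref{eq:count}. We ask which groups attain \eqref{eq:count} exactly. This is most demanding when $N$ is equal to a power of $2$ or just above one, for then hardly any two translates may have the same trace on $U$. Nevertheless, we have the following.

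\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ such that every finite group of order $N\geqs N_0$ has a subset $A$ with
\[
\VCdim(A)=\lfloor\log_2N\rfloor .
\]
\end{theorem}

Some small groups are exceptions.

\begin{theorem}\label{thm:cube}
For $k\geqs1$, the group $\F_2^k$ has a subset of VC-dimension $k$ if and only if $k\notin\{2,4\}$.
\end{theorem}

At the price of a small loss, one can also prescribe the size of $A$. Since taking complements preserves VC-dimension, it is enough to treat $|A|\leqs N/2$.

\begin{theorem}\label{thm:size}
Let $G$ be a group of order $N$, and let $k\geqs1$ and $a\leqs N/2$ be integers. If some set of size $a$ has VC-dimension at least $k$, then $a\geqs2^{k-1}$. Conversely, if $k$ exceeds an absolute constant and $a\geqs(1+1/k)2^{k-1}$, then such a set exists.
\end{theorem}

So among sets of size $\lfloor\delta N\rfloor$, with $0<\delta\leqs 1/2$ fixed, the largest VC-dimension is $\lfloor\log_2(2\delta N)-o(1)\rfloor$. The density changes the base of the logarithm in \eqref{eq:RS}, but it changes the maximum only by a bounded amount.

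\subsection{Cayley graphs and de Bruijn colorings}
The out-neighborhoods in the Cayley digraph $\Cay(G,A)$ are the translates of $A$. Theorem~\ref{thm:main} thus gives every large group a Cayley digraph whose VC-dimension is the largest possible for any digraph on $N$ vertices.

For $N=2^k\geqs N_0$ it gives a coloring $f\colon G\to\{0,1\}$ and elements $u_1,\dots,u_k$ for which
\[
x\longmapsto\big(f(xu_1),\dots,f(xu_k)\big)
\]
is a bijection $G\to\{0,1\}^k$. When $G$ is cyclic and the $u_i$ are consecutive, such an $f$ is a de Bruijn sequence.

\subsection{Earlier work}
For cyclic groups, Theorem~\ref{thm:main} follows from the existence of de Bruijn sequences \cite{dB}: one lengthens the longest run of zeros. Products of cyclic groups with $U$ a box are the subject of the theory of de Bruijn tori; see \cite{Etz,Pat}. Etzion \cite{Etz} distributed the binary words of length $k$ exactly among cyclic words of length $h$ whenever $h>k$ divides $2^k$. Grubman, \c{S}ekercio\u{g}lu and Wood \cite{GSW} studied the corresponding packing problem for other lengths and alphabets.

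For general groups, Kang and Hsieh \cite{KH} consider colorings for which the map above is injective, where we ask for it to be surjective. They also use the device of writing cyclic words along cosets. We know of no earlier lower bound for $\max_A\VCdim(A)$, valid in all groups, that improves on \eqref{eq:RS}. For one particular set, the squares modulo a prime $5\leqs q\leqs300$, McDonald, Sahay and Wyman \cite{MSW} found by computer that \eqref{eq:count} is sometimes attained and otherwise missed by one.

\subsection{A discussion of the proof}
Let $k=\lfloor\log_2N\rfloor$. We place $U$ in an abelian subgroup $H$, so that the cosets of $H$ can be colored separately. The task is to display all $2^k$ patterns on $U$ using as few cosets as possible.

If $G$ has an element of order $h\geqs k^{60}$, we take $H$ to be the group it generates and show that $\lceil2^k/h\rceil$ cosets suffice (Section~\ref{sec:cyclic}). There are at least this many cosets, because $h$ divides $N$.

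Otherwise $G$ contains $\F_p^s$ for some prime $p$ and some large $s$. For $p=2$ there is an exact algebraic construction. For odd $p$ our construction wastes a proportion of up to $\exp(-k^{1/300})$ of the positions (Section~\ref{sec:elementary}), which would be too much if $N$ were extremely close to $2^k$. We rule this out in Section~\ref{sec:orders}. The order of a group whose elements all have small order is, up to a small factor, a product of powers of very few primes. The theory of linear forms in logarithms keeps such a number away from $2^k$ unless it equals $2^k$.

\subsection*{Notation}
Implied constants are absolute, except that in the statements above involving $\delta$ they may depend on $\delta$. ``Large'' means larger than an absolute constant. Words are binary, and $0^j$ is the word consisting of $j$ zeros. A \emph{run} is a maximal block of equal letters. A \emph{section} of a group is a quotient of a subgroup.

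\section{Covering lemmas and the deduction of Theorems \ref{thm:main} and \ref{thm:size}}

A \emph{$k$-cover} of a finite group $H$ consists of a \emph{window} $U\subseteq H$ of size $k$ and functions $f_1,\dots,f_m\colon H\to\F_2$ such that every \emph{pattern} $U\to\F_2$ occurs as $u\mapsto f_i(xu)$ for some $i$ and some $x\in H$. Its \emph{cost} is $m|H|$.

\begin{lemma}\label{lem:cosets}
If a subgroup $H$ of $G$ has a $k$-cover of cost at most $|G|$, then $G$ has a subset of VC-dimension at least $k$.
\end{lemma}

\begin{proof}
Take distinct cosets $t_1H,\dots,t_mH$ and any $A$ with $A\cap t_iH=\{t_ix:f_i(x)=1\}$ for each $i$. Then $(t_ix)^{-1}A\cap U=\{u\in U:f_i(xu)=1\}$ for $x\in H$.
\end{proof}

The following three propositions are proved in Sections \ref{sec:cyclic}, \ref{sec:elementary} and \ref{sec:orders} respectively.

\begin{proposition}\label{prop:cyclic}
Let $k$ be large and $h\geqs k^{60}$. With the window $\{0,\dots,k-1\}$, the group $\Z/h\Z$ has
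\begin{enumerate}
\item[(a)] a $k$-cover by $\lceil2^k/h\rceil$ functions;
\item[(b)] a $k$-cover by at most $2^k/h+2$ functions, each of which takes the value $1$ an even number of times.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:elementary}
Let $k$ be large and let $p\leqs k^{60}$ be prime. For some $s=O(\log^2k)$, the group $\F_p^s$ has a $k$-cover whose cost is $2^k$ if $p=2$, and at most $2^k(1+\exp(-k^{1/300}))$ if $p$ is odd.
\end{proposition}

\begin{proposition}\label{prop:orders}
Let $k$ be large. Let $G$ be a group of order $N$, with $2^k\leqs N<2^{k+1}$, in which every element has order at most $k^{60}$. Then
\begin{enumerate}
\item[(a)] $G$ has a subgroup isomorphic to $\F_p^s$ for some prime $p$ and some $s\geqs k^{1/3}$;
\item[(b)] either $N=2^k$ or $N\geqs2^k(1+\exp(-k^{1/300}))$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
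Let $k=\lfloor\log_2N\rfloor$. If $G$ has an element of order $h\geqs k^{60}$, Proposition~\ref{prop:cyclic}(a) gives a $k$-cover of cost $h\lceil2^k/h\rceil$. This is the least multiple of $h$ that is at least $2^k$, so it is at most $N$.

Otherwise Proposition~\ref{prop:orders} applies. By part (a), $G$ contains the group of Proposition~\ref{prop:elementary} for some prime $p\leqs k^{60}$. If $p=2$, the cost is $2^k\leqs N$. If $p$ is odd, then $N\neq2^k$, and the cost is at most $N$ by part (b). In each case Lemma~\ref{lem:cosets} and \eqref{eq:count} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
A given point lies in $tA$ for exactly $|A|$ values of $t$, and a point of a $k$-set lies in $2^{k-1}$ of its subsets. This proves the first assertion.

For the converse, put $n=(1+\frac1{2k})2^k$, so that $n\leqs N$. It suffices to color at most $n$ elements of $G$ so that all patterns on some window of size $k$ already occur among them. Indeed, each color is then used at least $2^{k-1}$ times, and hence at most $n-2^{k-1}\leqs a\leqs N-a$ times. So the coloring extends to one with exactly $a$ ones.

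Suppose $G$ has a cyclic subgroup of order $h\geqs k^{60}$. Take a de Bruijn word of length $2^k+k-1$. Cut it into segments that overlap in $k-1$ letters and have length $h$, except that the last may be shorter. Their total length is $2^k+(k-1)\lceil2^k/(h-k+1)\rceil\leqs n$, so they can be written along distinct cosets.

If there is no such subgroup, apply Proposition~\ref{prop:orders}(a) with $\lfloor\log_2N\rfloor\geqs k$ in place of $k$. The resulting prime is less than $k^{60}$. Proposition~\ref{prop:elementary} then gives a $k$-cover of cost at most $n$, which we place on cosets as in Lemma~\ref{lem:cosets}.
\end{proof}

\section{Cyclic groups: the proof of Proposition \ref{prop:cyclic}}\label{sec:cyclic}

The \emph{de Bruijn graph} has the words of length $k-1$ as vertices. Each word $w_1\cdots w_k$ is an edge from $w_1\cdots w_{k-1}$ to $w_2\cdots w_k$. The first letters of the edges of a closed walk of length $h$ form a cyclic word of length $h$, whose subwords of length $k$ are those edges.

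A \emph{circuit} is a nonempty connected set of edges with equal in- and out-degree at each vertex. By Euler's theorem, some closed walk uses each of its edges exactly once. Two edge sets \emph{touch} if they share a vertex; the union of two disjoint circuits that touch is a circuit. The \emph{weight} of an edge set is the number of its edges that begin with $1$.

\begin{lemma}\label{lem:circuits}
If $k$ is large and $h\geqs k^{60}$, the edges can be partitioned into circuits $Q_1,\dots,Q_m,Q_*$, with $m\geqs0$, such that each of $Q_1,\dots,Q_m$ has exactly $h$ edges and even weight, while $Q_*$ contains the loop $0^k$ and has at most $3h/2$ edges.
\end{lemma}

This implies Proposition~\ref{prop:cyclic}. We can cut $Q_*$ into two walks, each spelled by a word of length at most $3h/4+k<h$, and extend both words to length $h$ with an even number of ones. This gives a cover by $m+2$ functions. It proves (b), and also (a) when $|Q_*|>h$. When $|Q_*|\leqs h$, we instead repeat the loop $0^k$ until the walk around $Q_*$ has length $h$. This uses $m+1=\lceil2^k/h\rceil$ functions.

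To prove the lemma we start, as in the classical method of cycle joining \cite{Fre}, from the partition of the edges into \emph{necklaces}. The necklace $[w]$ is the circuit formed by the rotations of $w$. Call $[w]$ and $[w']$ \emph{adjacent} if $w$ and $w'$ differ in exactly one letter. Adjacent necklaces touch, as one sees by rotating that letter to the end. A necklace is adjacent to at most $k$ others.

We will arrange the necklaces in small cells along a tree and cut the tree into pieces. Six parallel ``lanes'' let different pieces pass through the same cell. Cycles of length $k-1$ let us correct lengths modulo $k$.

\step{1} \emph{The tree.}
Let $\X$ be the set of words of length $k-11$ whose terminal run of zeros has length at least $10$ and exceeds every other run of zeros by at least $2$. For any nonzero word $x$ of length $k-11$, define $\sigma(x)$ as follows. If the last $1$ in $x$ is preceded by a $0$, change that $0$ to $1$. Otherwise change the last $1$ to $0$.

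The map $\sigma$ never shortens the terminal run of zeros (which may be empty) and never lengthens another run of zeros. Within two applications it lengthens the terminal run. Each word has at most two preimages. Hence $\X$ is a rooted tree with parent map $\sigma$, root $0^{k-11}$, depth at most $2k$, and at most two children per node. The \emph{parity} of a node is the parity of its number of ones. A node and its parent have opposite parities.

Traverse the tree depth first, from the root back to the root, at times $1,\dots,T$. Each node is visited at most three times. Let $\tau(x)$ be the time of the last visit to $x$. By the bound on the depth,
\begin{equation}\label{eq:visits}
\text{any $2k+1$ consecutive times include a first visit and a last visit.}
\end{equation}
So any $9k^2$ consecutive times include the last visits to at least $4k+2$ nodes. Let $z$ be the latest of these. If one of these nodes has a parent that is not among them, that parent is a proper ancestor of $z$. This accounts for at most $4k$ nodes. Some node therefore appears together with its parent, and
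\begin{equation}\label{eq:parity}
\text{any $9k^2$ consecutive times include last visits to nodes of both parities.}
\end{equation}

\step{2} \emph{Cores, lanes and short cycles.}
A word of length $k$ is \emph{aligned} if it begins with $1$ and its terminal run of zeros is at least as long as every other run of zeros. Every necklace except $[0^k]$ contains an aligned word. An aligned word is \emph{strictly aligned} if its terminal run of zeros is nonempty and longer than all the others. In that case its necklace has $k$ edges and contains no other aligned word.

If $x\in\X$, and $t$ is a word of length $11$ that begins and ends with $1$, then $tx$ is strictly aligned. We attach the following circuits to $x$.
\begin{itemize}
\item The \emph{cores} at $x$ are the $2^8$ necklaces $[tx]$ with $t_1=t_3=t_{11}=1$. Their union is connected.
\item The \emph{lanes} at $x$ are $L_j(x)=[1\,0^{j+1}\,1\,0^{7-j}\,1\,x]$ for $1\leqs j\leqs6$. They have $k$ edges each and equal weights. Each is adjacent to a core at $x$, by changing the third letter. Also $L_j(x)$ is adjacent to $L_j(\sigma(x))$ if $x$ is not the root.
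\item The \emph{short cycle} $\Gamma(x)$ has as vertices the $k-1$ distinct rotations of $v=1\,0^8\,1\,x$. Its edges are obtained by appending to each rotation its own first letter. Its weight has the parity of $x$.
\end{itemize}
The short cycle touches every necklace obtained by inserting a letter in $v$. In particular it touches all six lanes at $x$ and the core $[1\,0\,1\,0^7\,1\,x]$.

We need to know what remains when $\Gamma(x)$ is removed from the necklaces that contain its edges. Let $R_1,\dots,R_r$ be the runs of $v$, and let $N_i$ be the necklace of the word obtained by lengthening $R_i$ by one. These $r$ words are distinct and strictly aligned, and each begins with $1\,0^8$ or $1\,1\,0^8$. So the $N_i$ are distinct, and none is a core or a lane at any node. Put $W(x)=N_1\cup\dots\cup N_r$.

Let $v^{(i)}$ be the rotation of $v$ that starts with $R_i$, with $i$ taken modulo $r$. The edges of $\Gamma(x)$ whose first letter comes from $R_i$ form a path from $v^{(i)}$ to $v^{(i+1)}$, and they are consecutive edges of $N_i$. The rest of $N_i$ is a walk from $v^{(i+1)}$ back to $v^{(i)}$. Joining these walks shows that $W(x)\setminus\Gamma(x)$ is a circuit.

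This circuit touches a core at $x$. Indeed, the necklace $[1\,1\,0^8\,1\,x]$ and the core $[1\,1\,1\,0^7\,1\,x]$ share a vertex that has more ones than $v$, and such a vertex is not on $\Gamma(x)$.

\step{3} \emph{The cells.}
Say that distinct nodes $x,x'$ \emph{conflict} if $W(x)$ and $W(x')$ share a necklace. There are fewer than $k$ necklaces in $W(x)$, there are at most $k$ ways to delete a letter from each, and the cyclic word $1\,0^8\,1\,x'$ determines $x'$. So $x$ conflicts with fewer than $k^2$ nodes.

List the nodes of each parity in order of $\tau$. Cut both lists into blocks of $2k^2$ nodes, discarding incomplete final blocks. A theorem of Haxell \cite{Hax} states that, given disjoint sets of at least $2\Delta$ vertices each in a graph of maximum degree at most $\Delta$, one can choose a vertex from each set so that no two chosen vertices are joined. We may thus choose one \emph{special} node in each block, with no two in conflict. By \eqref{eq:parity},
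\begin{equation}\label{eq:special}
\begin{gathered}
\text{any $k^6$ consecutive times include the last visits}\\
\text{to at least $k$ special nodes of each parity.}
\end{gathered}
\end{equation}

Call a necklace \emph{ordinary} if it is not a lane and does not lie in $W(x)$ for a special $x$. Each non-ordinary necklace has a unique aligned word, and the third letter of that word is $0$. So the necklace of an aligned word with third letter $1$ is ordinary. The necklaces $[0^k]$ and $[1\,0^{k-1}]$ are ordinary too.

From any ordinary necklace we can reach a core in at most $23$ moves between adjacent ordinary necklaces. From $[0^k]$, first move to $[1\,0^{k-1}]$. From an aligned word, set the third letter to $1$, and then the eleventh. The word stays aligned, since either its terminal run of zeros is unchanged or that run still has length at least $k-11$. Now apply $\sigma$ twenty times to the last $k-11$ letters, stopping early if they all vanish. The word stays aligned with third letter $1$, and its last $k-11$ letters end up in $\X$.

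For each ordinary necklace that is not a core, choose an adjacent ordinary necklace that is fewer moves from the set of cores. Following these choices assigns it to a core. Each core receives at most $2k^{23}$ necklaces.

The \emph{hub} at $x$ is the union of the cores at $x$, the necklaces assigned to them and, if $x$ is special, $W(x)\setminus\Gamma(x)$. It is a circuit. The \emph{cell} at $x$ consists of the hub, the six lanes and, if $x$ is special, $\Gamma(x)$. The cells partition the edges of the graph, and each has at most $k^{25}$ edges. The loop $0^k$ lies in the hub at the root: it is three moves from $[1\,0\,1\,0^7\,1\,0^{k-11}]$, and every other core has at least four ones.

\step{4} \emph{Cutting into pieces of the right size.}
We choose times $0=a_0<a_1<\cdots$ and $b_1,b_2,\dots$ satisfying, for $i\geqs1$,
\begin{equation}\label{eq:times}
a_i>a_{i-1}+k^{27},\qquad a_i+k^6\leqs b_i\leqs a_i+k^{27}\leqs T .
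\end{equation}
Piece $i$ \emph{owns} the nodes with $a_{i-1}<\tau(x)\leqs a_i$. Its \emph{route} is the subtree visited during $(a_{i-1},b_i]$. The route contains all the nodes it owns, and its other nodes will be owned by later pieces. The edge set $Q_i$ consists of
\begin{enumerate}
\item[(i)] the cells at the nodes it owns, less whatever earlier pieces have borrowed;
\item[(ii)] one lane borrowed at each other node of its route;
\item[(iii)] short cycles borrowed at some special nodes with $a_i<\tau(x)\leqs a_i+k^6$.
\end{enumerate}
By \eqref{eq:times}, each time lies in at most two of the intervals $(a_{i-1},b_i]$. So each node is on at most six routes, and there are always enough lanes. The time ranges in (iii) are disjoint. We postpone the choice of which lanes are borrowed, since it affects neither sizes nor weights.

Suppose that the pieces before the $i$th have been chosen and that more than $3h/2$ edges remain. These edges lie in cells with $\tau(x)>a_{i-1}$, so $T-a_{i-1}\geqs k^{35}$. For $a_{i-1}\leqs a\leqs T-k^{27}$, let $s(a)$ be the size that $Q_i$ would have with $a_i=a$, $b_i=a+k^6$ and no short cycles borrowed. Then
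\[
s(a_{i-1})\leqs k^7,\qquad s(a+1)-s(a)\leqs k^{25}+k,\qquad s(T-k^{27})\geqs\tfrac32h-k^{52}\geqs h .
\]
Let $a_i$ be the first $a$ with $s(a)\geqs h-2k^{25}$. Then $a_i>a_{i-1}+k^{27}$ and $k^2\leqs h-s(a_i)\leqs2k^{25}$. We can therefore write
\[
h-s(a_i)=\alpha(k-1)+\beta k
\]
with integers $1\leqs\alpha\leqs k$ and $0\leqs\beta\leqs2k^{24}$.

Increase $b_i$ from $a_i+k^6$ until the route has gained exactly $\beta$ nodes. By \eqref{eq:visits} this takes at most $(2k+1)\beta$ steps, so \eqref{eq:times} holds. Then borrow $\alpha$ short cycles. By \eqref{eq:special}, the last of them can be chosen to make the weight of $Q_i$ even. Now $Q_i$ has exactly $h$ edges.

After some number $m\geqs0$ of pieces, at most $3h/2$ edges remain. They form the final piece $Q_*$. It owns the nodes with $\tau(x)>a_m$, which include the root, so it contains $0^k$. Its route is the subtree visited during $(a_m,T]$, and it borrows nothing. Each node is still on at most six routes.

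\step{5} \emph{Connecting each piece.}
Order the routes by increasing depth of their top nodes. If a route meets an earlier route, the earlier one contains its top node. Each route therefore meets at most five earlier ones. So we can color the routes with $1,\dots,6$ in such a way that routes which meet have different colors.

Let a piece of color $j$ always borrow lane $j$. It also keeps lane $j$ at the nodes it owns, since the borrowers there have other colors. Thus it contains $L_j(x)$ for every $x$ on its route, and these lanes together form a circuit. Its hubs and its borrowed short cycles touch this circuit. Every other lane or short cycle in the piece touches one of its hubs. Hence each piece is a circuit, and Lemma~\ref{lem:circuits} is proved. \qed

\section{Elementary abelian groups: the proofs of Proposition \ref{prop:elementary} and Theorem \ref{thm:cube}}\label{sec:elementary}

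\subsection{The prime $2$}
The functions used here are bent functions of Maiorana--McFarland type \cite{McF}. Taking $d=\lceil\log_2k\rceil$ in the next lemma proves Proposition~\ref{prop:elementary} for $p=2$.

\begin{lemma}\label{lem:two}
If $d\geqs1$ and $2d+1\leqs k\leqs2^d+d$, then $\F_2^{2d}$ has a $k$-cover of cost $2^k$.
\end{lemma}

\begin{proof}
Use coordinates $(x,y)\in\F_2^d\times\F_2^d$. List the squarefree monomials in $y$ in order of degree. Let $I$ be the space of functions spanned by the first $k-d$ of them together with $x_1,\dots,x_d$. It has dimension $k$, contains the affine functions, and is invariant under translation.

A member of the coset $E=x\cdot y+I$ has the form $f=x\cdot y+\lambda(x)+g(y)$ with $\lambda$ linear, and
\[
f(x+a,y+b)+f(x,y)=x\cdot b+a\cdot y+a\cdot b+\lambda(a)+g(y+b)+g(y).
\]
This function lies in $I$. If it vanishes identically, its dependence on $x$ gives $b=0$, and then its dependence on $y$ gives $a=0$. So translation acts freely on $E$.

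Choose a set $U$ of $k$ points such that restriction $I\to\F_2^U$ is bijective. Then restriction $E\to\F_2^U$ is bijective as well. Taking one function from each orbit in $E$ gives a $k$-cover of cost $|E|=2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
The case $k=1$ is trivial. For $k=3$ and $k\geqs5$, apply Lemmas \ref{lem:two} and \ref{lem:cosets} with $d=\lfloor(k-1)/2\rfloor$.

If a $k$-set $U\subseteq\F_2^k$ is shattered, each pattern occurs exactly once. So $U$ is not a coset of a nontrivial subgroup, since otherwise the zero pattern would repeat. This excludes $k=2$. For $k=4$ it allows us to assume $U=\{0,e_1,e_2,e_3\}$. The two cosets of $\F_2^3$ then carry functions $f,g\colon\F_2^3\to\F_2$ which between them show each pattern once. Write $f_{12}=f(e_1+e_2)$, and so on.

We may assume that $f$ shows $0000$ at $0$. At $e_1,e_2,e_3$ it shows
\[
(0,0,f_{12},f_{13}),\qquad(0,f_{12},0,f_{23}),\qquad(0,f_{13},f_{23},0).
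\]
These are distinct and nonzero, which forces $f_{12}=f_{13}=f_{23}=1$. Comparing the patterns at $e_1+e_2$ and $e_1+e_3$ gives $f_{123}=1$. Thus $f$ shows exactly the eight patterns with an even number of ones.

So $g$ shows the eight odd patterns, and we may assume it shows $1000$ at $0$. The patterns at the $e_i$ are odd, so $g_{12}=g_{13}=g_{23}$. They are distinct, so this common value is $0$. The pattern at $e_1+e_2$ is odd, so $g_{123}=1$. But then $1000$ occurs again at $e_1+e_2+e_3$.
\end{proof}

\subsection{Odd primes}
Let $p\leqs k^{60}$ be odd. We first treat a small window, up to complementation, and then enlarge it with a linear code.

\step{1} \emph{A small window.}
We find a group $K=\F_p^j$ of order at most $k^{60}$, a window $U_0\ni0$ of size $\ell+1$ with $\lfloor k^{1/200}\rfloor\leqs\ell<k$, and functions $g_1,\dots,g_m\colon K\to\F_2$ with two properties. For each pattern on $U_0$, either it or its complement occurs in some $g_i$; and
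\begin{equation}\label{eq:seed}
m|K|\leqs2^\ell+2^{\ell/2}.
\end{equation}

If $p\geqs k^{1/3}$, take $K=\F_p$, $\ell=\lfloor k^{1/200}\rfloor$ and $U_0=\{0,\dots,\ell\}$. Since $p\geqs\ell^{60}$, Proposition~\ref{prop:cyclic}(b) gives an $\ell$-cover $f_1,\dots,f_m$ with $mp\leqs2^\ell+2p$, which implies \eqref{eq:seed}. Each $f_i$ has sum zero, so we can write $f_i(x)=g_i(x+1)+g_i(x)$, as in Lempel's construction \cite{Lem}. A pattern on $U_0$ is determined up to complementation by its $\ell$ consecutive differences, so the $g_i$ are as required.

If $p<k^{1/3}$, choose $K$ with $k^{1/3}\leqs|K|<k^{2/3}$ and let $U_0=K$. The group $K$ acts by translation on the $2^\ell$ pairs $\{g,1+g\}$ of functions. Choose one pair from each orbit, and one function $g_i$ from that pair. A nonzero translation has odd order, so if it fixes a pair then it fixes both functions. It thus fixes at most $2^{|K|/3}$ pairs. The orbit-counting lemma gives $m|K|\leqs2^\ell+|K|2^{|K|/3}$, and \eqref{eq:seed} follows.

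\step{2} \emph{Linear codes.}
A \emph{frame of size $v$} on an abelian group $P$ is a pair $(C,V)$ of the following kind. The set $V\subseteq P$ contains $0$ and has size $v$, $C$ is a vector space of functions $P\to\F_2$, and restriction $C\to\F_2^{\,y+V}$ is bijective for every $y\in P$. We show that for each $1\leqs v\leqs k$ there is a frame of size $v$ on $\F_p^s$ for some $s=O(\log^2k)$.

The trivial group has a frame of size $1$. For size $2$, let $\lambda\colon\F_p\to\F_2^2\setminus\{0\}$ be a proper $3$-coloring of the $p$-cycle. Take $V=\{0,1\}$, and let $C$ consist of the linear functionals on $\F_2^2$ composed with $\lambda$.

Next we give a frame of size $3$ on $\F_p^2$ that contains the constant functions. Let $V=\{(0,0),(1,0),(0,1)\}$. It suffices to find a $4$-coloring $\chi$ of $\F_p^2$ that is injective on every translate of $V$. We then identify the colors with $\F_2^2$, in which any three points are affinely independent, and compose the affine functions with $\chi$. If $p\neq5$, concatenate copies of $012$ and $0123$ to get a cyclic sequence $c$ of length $p$, and put $\chi(y_1,y_2)=c(y_1+2y_2)$. If $p=5$, use the array
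\[
\begin{matrix}
0&1&0&1&2\\
2&3&2&0&1\\
0&1&3&2&3\\
2&0&1&0&1\\
1&2&3&2&0
\end{matrix}
\]
in which, cyclically, an entry, the entry to its right and the entry below it are always distinct.

If $(C,V)$ and $(C',V')$ are frames on $P$ and $P'$, then $(C\otimes C',V\times V')$ is a frame on $P\times P'$. So $\F_p^{2j}$ has a frame of size $3^j$ containing the constants.

If $C'$ contains the constants, there is also a frame of size $|V|+|V'|-1$ on $P\times P'$. To see this, let $C''$ be a complement to the constants in $C'$. Take the functions $c(y)+c''(y')$, with $c\in C$ and $c''\in C''$, and the set $(V\times\{0\})\cup(\{0\}\times V')$. If such a function vanishes on a translate of this set, then $c''$ is constant on a translate of $V'$. Hence $c''$ is constant, so $c''=0$, and then $c=0$. Comparing dimensions shows that restriction is bijective.

We can therefore start from size $1$ or $2$, according to the parity of $v$, and add numbers of the form $3^j-1$. A greedy choice reaches $v$ in $O(\log k)$ additions, each of which raises the rank of the group by $O(\log k)$.

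\step{3} \emph{Enlarging the window.}
Take a frame $(C,V)$ of size $v=k-\ell$ on a group $P$ from Step 2. Add fewer than $|P|$ arbitrary functions to the list $g_1,\dots,g_m$, so that its length $m'$ is divisible by $|P|$. Index the new list as $g_{i,y}$, with $1\leqs i\leqs m'/|P|$ and $y\in P$. On $K\times P$ define
\[
F_{i,c}(x,y)=g_{i,y}(x)+c(y)\quad(c\in C),\qquad U=(U_0\times\{0\})\cup(\{0\}\times V).
\]
Then $|U|=k$. Let $\varphi$ be a pattern on $U$. By Step 1 there are $i$, $y$, $x$ and $\epsilon\in\F_2$ such that
\[
g_{i,y}(x+u)=\varphi(u,0)+\epsilon\qquad(u\in U_0).
\]
By the frame property there is $c\in C$ such that
\[
c(y+z)=\varphi(0,z)+g_{i,y+z}(x)\qquad(z\in V).
\]
Putting $u=0$ and $z=0$ gives $c(y)=\epsilon$. It follows that $F_{i,c}$ shows $\varphi$ at $(x,y)$.

We thus have a $k$-cover of $K\times P$. By \eqref{eq:seed}, its cost is
\[
m'|K|2^v\leqs2^k\big(1+2^{-\ell/2}+|K||P|2^{-\ell}\big).
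\]
Since $|K||P|=\exp(O(\log^3k))$ and $\ell\geqs\lfloor k^{1/200}\rfloor$, this is at most $2^k(1+\exp(-k^{1/300}))$. Proposition~\ref{prop:elementary} follows. \qed

\section{Groups with small element orders: the proof of Proposition \ref{prop:orders}}\label{sec:orders}

We use two results from the literature. The first is the form given by Bellotti, Keller and Trudgian \cite[Theorem 1]{BKT} to a theorem of Keller \cite{Kel}.

\begin{lemma}\label{lem:keller}
If the order of a finite solvable group has $j$ distinct prime factors, then the order of some element has at least $j/5$ distinct prime factors.
\end{lemma}

The second is a special case of Matveev's theorem \cite{Mat}; see \cite[Theorem 9.4]{BMS}.

\begin{lemma}\label{lem:matveev}
There is an absolute constant $C_0$ with the following property. If $\alpha_1,\dots,\alpha_n\geqs2$ and $b_1,\dots,b_n$ are integers, $|b_i|\leqs k$ for all $i$, and $\Lambda=\alpha_1^{b_1}\cdots\alpha_n^{b_n}-1\neq0$, then
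\[
\log|\Lambda|\geqs-C_0^{\,n}(1+\log k)\prod_{i=1}^n\log\alpha_i .
\]
\end{lemma}

Let $G$ be as in Proposition~\ref{prop:orders}. Every section of $G$ also has all element orders at most $k^{60}$.

\step{1} \emph{Simple sections are small.}
Every simple section $S$ of $G$ satisfies $\log|S|=O(\log^2k)$. This is a standard consequence of the classification of finite simple groups, and we recall why. It is clear for cyclic and sporadic groups. By Landau's theorem, the alternating group of degree $m$ has an element of order at least $\exp(c\sqrt{m\log m})$, with $c>0$ absolute. So $m\log m=O(\log^2k)$.

A group of Lie type of rank $r$ over $\F_q$ has order $q^{O(r^2)}$. It has an element of order at least $(q-1)/2$, since it either has a section $\mathrm{PSL}_2(q)$ or is a Suzuki group. If $r$ is large, it has a section $\mathrm{PSL}_d(q)$ with $d\gg r$, in which a Singer cycle has order at least $q^{d-2}$. Hence $r\log q=O(\log k)$, and the claim follows.

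Fix $B=O(\log^2k)$ such that $2^B$ is at least $k$ and at least the order of every simple section of $G$. Put $D=2^{B^2}$.

\step{2} \emph{A solvable subgroup detects most of the order.}
We claim the following. For every section $X$ of $G$ and every set $\pi_0$ of primes, there are a solvable subgroup $L\leqs X$ and a set $\pi$ of prime factors of $|L|$, disjoint from $\pi_0$, such that the part of $|X|$ coprime to $\pi_0\cup\pi$ is at most $D^{|\pi|}$.

We use induction on $|X|$, the case $X=1$ being trivial. Let $Y=S_1\times\dots\times S_t$ be a minimal normal subgroup of $X$, where the $S_i$ are isomorphic simple groups. Let $q_1,\dots,q_j$ be the prime factors of $|Y|$ outside $\pi_0$. Then $t\leqs k$ and $j\leqs B$. We define a nilpotent subgroup $R\leqs Y$, a subgroup $X_0$ containing $Y$, and a set $\pi_1$ of prime factors of $|R|$.
\begin{itemize}
\item If $Y$ is abelian, take $R=Y$, $X_0=X$ and $\pi_1=\{q_1,\dots,q_j\}$.
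\item If $Y$ is nonabelian and $t\geqs j$, let $R$ be the product over $i\leqs j$ of a Sylow $q_i$-subgroup of $S_i$. Let $X_0$ consist of the elements normalizing each of $S_1,\dots,S_j$, and take $\pi_1=\{q_1,\dots,q_j\}$. Since $X$ permutes the $S_i$, we have $[X:X_0]\leqs t^j\leqs D^j$.
\item If $Y$ is nonabelian and $t<j$, let $R$ be a Sylow $q_1$-subgroup of $Y$, and take $X_0=X$ and $\pi_1=\{q_1\}$. Here $|Y|\leqs D$.
\end{itemize}
In each case the part of $[X:X_0]\,|Y|$ coprime to $\pi_0\cup\pi_1$ is at most $D^{|\pi_1|}$. Moreover, every $X_0$-conjugate of $R$ is a $Y$-conjugate, by Sylow's theorem. So the Frattini argument gives $X_0=YN_{X_0}(R)$.

Apply the induction hypothesis to $X_0/Y$ and $\pi_0\cup\pi_1$, obtaining a solvable subgroup $\overline L$ and a set $\pi_2$. Let $L_2$ be a minimal subgroup of $N_{X_0}(R)$ whose image in $X_0/Y$ is $\overline L$. By minimality, $L_2\cap Y$ lies in the Frattini subgroup of $L_2$, which is nilpotent. Hence $L_2$ is solvable, and so is $L=RL_2$. The claim holds with $\pi=\pi_1\cup\pi_2$.

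\step{3} \emph{Few primes are involved.}
Take $X=G$ and $\pi_0=\emptyset$, and write the primes of $\pi$ as $p_1>\dots>p_w$. We obtain
\begin{equation}\label{eq:factor}
N=n_0\,p_1^{b_1}\cdots p_w^{b_w},\qquad\log n_0\leqs B^2w .
\end{equation}
Lemma~\ref{lem:keller}, applied to $L$, gives $\lceil w/5\rceil!\leqs k^{60}$. Thus $w=O(\log k/\log\log k)$. The same lemma, applied to a Hall $\{p_1,\dots,p_j\}$-subgroup of $L$, gives $p_j^{\,j/5}\leqs k^{60}$, that is, $\log p_j\leqs300(\log k)/j$. Since $w!\geqs(w/e)^w$ and $w=o(\log k)$, we get
\begin{equation}\label{eq:heights}
C_0^{\,w}\prod_{j=1}^w\log p_j\leqs\Big(\frac{300eC_0\log k}{w}\Big)^{w}=k^{o(1)}
\end{equation}
as $k\to\infty$, uniformly in $G$.

\step{4} \emph{Conclusion.}
We have $\log n_0=O(\log^5k)$, so \eqref{eq:factor} shows that some $b_j$ is $\gg k/\log^2k$. Put $p=p_j$. It is classical that a group of order $p^b$ has an abelian subgroup of order $p^a$ with $a(a+1)/2\geqs b$. So $G$ has an abelian subgroup of order $p^a$ with $a\gg\sqrt k/\log k$. Its cyclic factors have order at most $k^{60}$, so there are $\gg\sqrt k/\log^2k$ of them. This proves (a).

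If $N\neq2^k$, apply Lemma~\ref{lem:matveev} to
\[
\Lambda=2^{-k}\,n_0\,p_1^{b_1}\cdots p_w^{b_w}-1>0,
\]
omitting $n_0$ if it equals $1$. All exponents are at most $k$ in absolute value. By \eqref{eq:heights} and the bound on $\log n_0$, we have $\log\Lambda\geqs-k^{o(1)}$. This proves (b). \qed

\section{Concluding remarks and further questions}

The constant $N_0$ produced by our argument is enormous, and the only exceptions we have identified are $\F_2^2$ and $\F_2^4$. It would be interesting to have the complete list.

We also do not know whether the Diophantine input can be avoided. Even for $G=\F_3^n$, our proof needs to know that a power of $3$ cannot lie extremely close to a power of $2$. A purely combinatorial proof might show that, for large $k$ and $s$, some subgroup $H\leqs\F_p^s$ has a $k$-cover by exactly $\lceil2^k/|H|\rceil$ functions.

Finally, our sets $A$ need not be symmetric. Is \eqref{eq:count} attained, in every large group, by an undirected Cayley graph? One may also ask for the analogue of Theorem~\ref{thm:main} with $q$ colors and a window of size $\lfloor\log_qN\rfloor$.

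\end{document}
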